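# One-Way Majority Protocols with Stubborn Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Undecided State Dynamics, a minority with linear support $x_1$ overturns a majority with support $x_2$ once its stubbornness $p$ exceeds roughly $1-x_1/x_2$ (Berenbrink, Biermeier and Hahn). We ask whether a different one-way population protocol can avoid this.

Call a protocol *monotone* if its states are totally ordered, with the two input opinions at the ends, and its transitions and outputs respect the order. Consider any monotone approximate majority protocol with at most $2^{n^{1/10}}$ states and running time at most $n^{4/3}$. We show that the minority Opinion 1 wins if moves towards Opinion 2 are refused with constant probability $p\ge 1-x_1/x_2+\Omega(1)$. This threshold is tight for the class.

Without monotonicity, stubbornness can be cancelled. For every constant $p<1$ we give a one-way protocol with $O(\log n)$ states that finds the majority in $O(n\log^2n)$ interactions from a bias of order $\sqrt{n\log n}$, even if each transition is refused with its own unknown, fixed probability of at most $p$. Both results hold with high probability. If the refusal probabilities may change adaptively, then at this bias every one-way protocol with $s$ states needs $\Omega(n^2/(s\log^2 n))$ interactions.

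## 1 Introduction

We study the majority problem in a population of $n$ anonymous agents that meet in random pairs. Initially $x_1$ agents hold Opinion 1 and $x_2$ hold Opinion 2, and all agents should end up with the more frequent opinion. Communication is *one-way*: an agent observes another agent and updates only its own state. The best-known protocol of this kind is the Undecided State Dynamics (USD). An agent that observes the opposite opinion becomes undecided, and an undecided agent copies what it observes.

Berenbrink, Biermeier and Hahn [6] introduced stubbornness into the USD. An agent with Opinion 1 that observes Opinion 2 refuses to become undecided with probability $p$. They proved that a minority of linear size wins as soon as $p$ is slightly larger than
$$p_s=1-x_1/x_2 .$$
Thus a small amount of stubbornness outweighs a bias of linear size, although the ordinary USD detects a bias of order $\sqrt{n\log n}$.

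*Is this a weakness of the USD, or of one-way communication?* With two-way communication, opposite opinions can cancel in pairs, and skipping a cancellation does not change $x_1-x_2$. In a one-way protocol, an agent does not know that it has been observed. An opinion that is often ignored therefore looks much like an opinion that is rare.

**Our Contribution.** We give three answers.

First, the threshold $p_s$ holds for a whole class of protocols. The majorization result of [6] rests on the fact that the USD respects the order $2<\bot<1$. We consider all protocols that respect some total order with the inputs at its ends, subject to generous bounds on states and time. If agents refuse downward moves with a probability that exceeds $p_s$ by a constant, the minority wins. No smaller threshold holds for the class.

Second, a non-monotone protocol can be immune to stubbornness. Our protocol detects a bias of order $\sqrt{n\log n}$ when every transition has its own fixed refusal probability. It knows only $\lceil\ln n\rceil$ and a constant upper bound $p<1$ on these probabilities. It uses neither a leader nor random bits.

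Third, this immunity requires a restriction on how stubbornness changes over time. Under adaptive stubbornness, a protocol with polylogarithmically many states and $n\operatorname{polylog}n$ interactions needs a bias of $n/\operatorname{polylog}n$.

### 1.1 Related Work

**Undecided State Dynamics.** The USD is due to Angluin, Aspnes and Eisenstat [3] and to Perron, Vasudevan and Vojnović [15]. Condon et al. [8] show that a bias of order $\sqrt{n\log n}$ suffices, and Cooper et al. [9] treat many opinions. The closest work is [6]. Its threshold theorem concerns a single protocol, and its coupling compares two runs when one of them has both more support and more stubbornness. Our Theorem 1 exchanges one advantage for the other. Matching agents by rank, which is one part of our coupling, comes from [6]. Mossel [13] studies consensus times for binary opinions updated by monotone Boolean rules.

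**Unknown Rates and Adversarial Scheduling.** Calabrese, Doty and Latifi [7] show that continuous chemical reaction networks can decide majority for every choice of fixed rate constants. Their construction uses the two-way reaction $A+B\to\emptyset$. Our protocols are *immediate observation* protocols, which have no such reaction and cannot stably compute majority [5]. Schwartzman and Sudo [16] study leader election under partly adversarial scheduling. We are not aware of an earlier fast one-way protocol that detects a sublinear bias under unknown transition rates.

**Techniques.** Simulating a register machine with a phase clock is an idea of Angluin, Aspnes and Eisenstat [4]. For leaderless clocks based on counters, see [1]. Repeatedly squaring the ratio of two supports is the mechanism of the synchronized USD [11]. To remove unknown rates we adapt von Neumann's extraction of fair coins [14] and the classical double weighing on an unequal balance, usually attributed to Gauss.

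## 2 Problem Definition & Main Result

A *protocol* consists of a finite state set $Q$ containing the input states 1 and 2, a transition function $\delta:Q^2\to Q$, and an output map $Q\to\{1,\bot,2\}$. It may depend on $n$. In each step the scheduler draws an initiator and a responder independently and uniformly from the $n$ agents. If their states are $a$ and $b$, the initiator moves to $\delta(a,b)$.

An *input* $\mathbf x=(x_1,x_2)$ with $x_1+x_2=n$ places $x_i$ agents in state $i$. Opinion $i$ *wins* at the first time at which all agents have the same output in $\{1,2\}$, if that output is $i$. We write w.h.p. for probability $1-O(1/n)$, and we always assume that $n$ is sufficiently large.

**Stubborn Agents.** A *profile* of *level* $p$ is a function $\pi:Q^2\to[0,p]$. An initiator in state $a$ that observes $b$ keeps its state with probability $\pi(a,b)$. Otherwise the interaction is *executed*. The process of [6] is the USD with $\pi(1,2)=p$ and $\pi=0$ elsewhere. An *adaptive* profile may be chosen anew before each step, as a function of all past states and scheduler choices. We write $W_i(\pi,\mathbf x,t)$ for the probability that Opinion $i$ wins within $t$ steps.

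**Monotone Protocols.** A protocol is *monotone* if

- $Q$ is totally ordered, with minimum 2 and maximum 1;
- $\delta$ is non-decreasing in both arguments;
- the output map is non-decreasing for the order $2<\bot<1$.

Examples are the USD, the Voter dynamics, and rounded averaging. For a monotone protocol, let $\pi_p(a,b)=p$ if $\delta(a,b)<a$, and $\pi_p(a,b)=0$ otherwise. This profile refuses every move towards Opinion 2 with probability $p$. For the USD it is somewhat stronger than the profile of [6], since it also affects undecided agents.

### 2.1 Results

For monotone protocols, stubbornness $p$ is worth almost a factor $1/(1-p)$ in the ratio of the supports.

**Theorem 1.** *Let $p\in(0,1)$ and $0<\mu<\nu<1$ be constants with $(1-p)\frac{\nu}{1-\nu}<\frac{\mu}{1-\mu}$. Consider a monotone protocol with at most $2^{n^{1/10}}$ states, and inputs $\mathbf x,\tilde{\mathbf x}$ with $x_1\ge\mu n$ and $\tilde x_1\le\nu n$. Then, for $n\le t\le n^{4/3}$,*
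$$W_1\Big(\pi_p,\mathbf x,\frac{2t}{1-p}\Big)\ \ge\ W_1(0,\tilde{\mathbf x},t)-e^{-\Omega(n^{1/5})}.$$

**Corollary 2.** *Consider a monotone protocol with at most $2^{n^{1/10}}$ states, and let $n\le t(n)\le n^{4/3}$. Suppose that, without stubbornness, the majority wins w.h.p. within $t(n)$ steps whenever the bias is $\Omega(n)$. Let $p<1$ and $\varepsilon>0$ be constants. If $x_1\le x_2$ and $p\ge p_s+\varepsilon$, then under $\pi_p$ Opinion 1 wins w.h.p. within $O(t(n))$ steps.*

The corollary follows by taking $\mu/(1-\mu)=1-p+\varepsilon$ and $\nu/(1-\nu)=1+\varepsilon$. Proposition 14 shows that $p_s$ cannot be lowered.

**Theorem 3.** *For every constant $p<1$ there are a constant $\xi$ and a protocol with $O(\log n)$ states such that the following holds. For every fixed profile of level $p$ and every input with $|x_1-x_2|\ge\xi\sqrt{n\ln n}$, the majority wins w.h.p. within $O(n\log^2n)$ steps. No agent changes its state afterwards.*

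**Theorem 4.** *For every constant $p\in(0,1)$ there is a constant $c>0$ such that the following holds for $\sqrt n\le\Delta\le cn$. Suppose that a protocol with $s$ states lets the majority win within $t\ge n$ steps with probability at least $9/10$, for every input with $|x_1-x_2|\ge\Delta$ and every adaptive profile of level $p$. Then*
$$s\cdot t\ \ge\ \frac{c\,n^3}{\Delta^2\ln n}.$$

**Main Idea of the Analysis.** In Theorem 1, the stubborn run starts with up to $\beta=(1-\mu)/(1-\nu)$ times as many low agents as the reference run. Refusing downward moves compensates for observing low agents more often, which keeps this factor under control. A constant factor is not enough, however. The protocol may react to a single very low agent, so the lowest ranks must be compared exactly. We therefore use a barrier whose slope falls slowly from about $\beta$ to below 1 towards the lowest ranks.

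For Theorem 3, an agent that waits to observe one of two states samples them in proportion to their sizes, up to an unknown factor $\theta$. We let the observed agents exchange their states and repeat the experiment. The same factor then acts in the opposite direction and cancels.

For Theorem 4, the adversary makes the observed frequency of every common state follow a prediction. Only rare states reveal information, and few agents pass through them.

**Outline of the paper.** Sections 3, 4 and 5 prove Theorems 1, 3 and 4. Section 6 concludes. Appendix A lists standard tools, and Appendix B shows that Corollary 2 is tight. Throughout, $q=1-p$.

## 3 Cases in which the stubborn minority wins

In this section we prove Theorem 1. Put $\alpha=\mu/\nu<1$ and $\beta=(1-\mu)/(1-\nu)>1$. The assumption says that $q\beta<\alpha$. Fix $\kappa\in(q\beta,\alpha)$.

Let $X$ be the run from $\mathbf x$ under $\pi_p$. Let $\tilde X$ be the run from $\tilde{\mathbf x}$ in which each interaction is executed with probability $\kappa$. Downward and upward moves are thus executed with probabilities $(d,u)=(q,1)$ in $X$ and $(\tilde d,\tilde u)=(\kappa,\kappa)$ in $\tilde X$. All four lie in $[q,1]$. Fix $\rho>1$ such that
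$$\rho^4\beta d\le\tilde d\qquad\text{and}\qquad\rho^4\tilde u\le\alpha u. \tag{1}$$

For $L\subseteq Q$, let $f_t(L)$ be the fraction of agents of $\tilde X$ in $L$ at time $t$, and let $g_t(L)$ be that of $X$. We omit $t$ when it is clear. A *lower set* is a downward closed subset of $Q$, and ${\downarrow}a=\{a':a'\le a\}$.

Fix a constant $w\in(0,q/40]$ with $\sqrt w\le\min\{\mu,1-\nu,1-1/\rho\}$. Since the inputs are the extreme states, every nonempty lower set satisfies
$$f_0(L)\ge\sqrt w\qquad\text{and}\qquad g_0(L)\le\beta f_0(L). \tag{2}$$

**Mirror symmetry.** Reverse the order of $Q$ and exchange the roles of the two runs. This replaces lower sets by their complements, $(f,g)$ by $(1-g,1-f)$, and
$$(d,u,\tilde d,\tilde u,\alpha,\beta)\quad\text{by}\quad(\tilde u,\tilde d,u,d,1/\beta,1/\alpha).$$
The monotonicity of $\delta$ and conditions (1) and (2) are preserved. Hence every definition and lemma below has a *mirror image* with the same proof.

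**The barrier.** For $z\in(0,1)$, let $h(z)$ be the value $\rho\beta(\ln w/\ln z)^{\log_4\rho}$ clipped to $[1/\rho,\rho\beta]$, and extend $h$ continuously to $[0,1]$. Then $h$ is non-decreasing, equals $\rho\beta$ on $[w,1]$, and satisfies
$$h(z)\le\rho\,h(z^4). \tag{3}$$
Fix a constant $r>0$ such that $h$ and its mirror image both equal $1/\rho$ on $[0,2r]$. Our barrier is the convex function $H(z)=\int_0^zh$.

**Lemma 5.** *We have $H(z)\ge\beta z$ for $z\ge\sqrt w$. Moreover, $H(z)-H(z')\ge\rho^{-2}h(z)(z-z')$ for $0\le z'\le z\le1$.*

*Proof.* If $z\ge\sqrt w$, then $H(z)\ge\rho\beta(z-w)\ge\beta z=zh(z)/\rho$. If $z<\sqrt w$, then $H(z)\ge(z-z^4)h(z^4)\ge zh(z)/\rho^2$ by (3). By convexity, the slope of $H$ between $z'$ and $z$ is at least $H(z)/z$. ∎

Let $t_{\max}=2n^{4/3}/q$, $\omega=n^{-2/5}$ and $c_t=\omega(3+7t/n)$. Note that $c_t=o(1)$ for $t\le t_{\max}$. We call time $t$ *good* if, for all lower sets $L$, the following conditions and their mirror images hold:
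$$g_t(L)\le H(f_t(L))+c_t, \tag{4}$$
$$g_t(L)\le f_t(L)\quad\text{whenever } f_t(L)\le r. \tag{5}$$
Time 0 is good by (2) and Lemma 5. At a good time, all lower sets satisfy
$$g(L)\le\rho H(f(L))\le\rho^2\beta f(L),\qquad 1-g(L)\ge\alpha\rho^{-2}(1-f(L)). \tag{6}$$
Indeed, for $f(L)\le r$ the first inequality is (5). For $f(L)>r$ it follows from (4), since $c_t\le(\rho-1)H(r)$. The last inequality is the mirror image.

**The coupling.** In both runs, rank the agents in increasing order of their states. Call the $\lfloor rn\rfloor$ lowest and the $\lfloor rn\rfloor$ highest ranks *outer*, and the others *inner*. For each outer rank $i$, with probability $1/n$ both runs use rank $i$ as the initiator. With the remaining probability, each run uses a uniform inner rank, not necessarily the same one.

Given this choice, generate the *new states* of the two initiators by applying their quantile functions to one uniform random number. Draw all remaining randomness from its conditional distribution. This coupling is mirror symmetric and has the following property for each lower set $L$.

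> (C) Suppose that, given the choice, the new state lies in $L$ with no larger probability in $X$ than in $\tilde X$. Then it lies in $L$ in $X$ only if it does so in $\tilde X$.

Consider the processes $f_t(L)$ and $Z_t(L)=g_t(L)-H(f_t(L))$ for all lower sets $L$, together with their mirror images. Their increments are $O(1/n)$. Let $\mathcal E$ be the event that the martingale part of each of them changes by at most $\omega$ over every interval of at most $n$ steps in $[0,t_{\max}]$. By the Azuma–Hoeffding inequality and a union bound, $\Pr[\mathcal E]\ge1-e^{-\Omega(n^{1/5})}$.

We show that on $\mathcal E$ all times up to $t_{\max}$ are good. The first step says that two common lower sets cannot produce a state in a very rare one.

**Lemma 6.** *On $\mathcal E$, the following holds at all times $t\le t_{\max}$. If $L$ is a lower set and $\delta(a,b)\in L$, then*
$$\min\{h(f({\downarrow}a)),\,h(f({\downarrow}b))\}\le\rho\,h(f(L)).$$

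*Proof.* Let $m=\min\{f_t({\downarrow}a),f_t({\downarrow}b),w\}$. The left side equals $h(m)$, so the claim is trivial for $m\le r$. For $m>r$ it suffices, by (3), to show that $f_t(L)\ge m^4$.

Let $\ell=\lfloor mn/2\rfloor$. If $t\le\ell$, then $f_t(L)\ge\sqrt w-m/2\ge m^4$ by (2). Otherwise, $f({\downarrow}a)$ and $f({\downarrow}b)$ are at least $m/2$ throughout $[t-\ell,t]$. By monotonicity, $\delta$ maps ${\downarrow}a\times{\downarrow}b$ into $L$. So in each step of this interval an agent enters $L$ with probability at least $q(m^2/4-f(L))$, and an agent leaves $L$ with probability at most $f(L)$. Whenever $f(L)\le3m^4$, the drift of $f(L)$ is therefore at least $qm^2/(8n)$.

If $f(L)>3m^4$ at some time in the interval, then counting from the last such time gives $f_t(L)\ge3m^4-1/n-\omega$. If not, then $f_t(L)\ge qm^3/16-o(1)$. Both bounds exceed $m^4$, because $r<m\le q/40$. ∎

For a lower set $L$ and a state $b$, let $L_b=\{a:\delta(a,b)\in L\}$. This is a lower set, and it shrinks as $b$ grows.

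**Lemma 7.** *Assume $\mathcal E$ and consider a good time. For every lower set $L$ and every non-increasing $\varphi:Q\to[0,\infty)$,*
$$\sum_b g(b)\,h(f(L_b))\,\varphi(b)\ \le\ \rho^3\beta\,h(f(L))\sum_bf(b)\,\varphi(b).$$

*Proof.* By (6), every lower set $M$ satisfies
$$g(M)\le\rho H(f(M))\le\rho\sum_{b\in M}f(b)\,h(f({\downarrow}b)).$$
The function $b\mapsto h(f(L_b))\varphi(b)$ is non-negative and non-increasing, so it is a non-negative combination of indicators of lower sets. The left side of the claim is thus at most
$$\rho\sum_bf(b)\,h(f({\downarrow}b))\,h(f(L_b))\,\varphi(b).$$
Both factors $h(\cdot)$ are at most $\rho\beta$. One of them is at most $\rho h(f(L))$, by Lemma 6 with $a=\max L_b$, or trivially if $L_b=\emptyset$. ∎

**Lemma 8.** *Assume $\mathcal E$. If $t\le t_{\max}$ and all times before $t$ are good, then (4) holds at time $t$.*

*Proof.* Fix $L$. We first bound the drift of $Z=Z(L)$ at a good time $s$ with $Z_s\ge c_s-3\omega$. Applying (4) to $L_b$ gives
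$$g(L_b)-g(L)\le H(f(L_b))-H(f(L))+3\omega. \tag{7}$$
Let $\varphi(b)=(f(L_b)-f(L))_+$ and $\psi(b)=(f(L)-f(L_b))_+$. Then $\varphi$ is non-increasing and $\psi$ is non-decreasing. In $\tilde X$, an agent enters or leaves $L$ with respective probabilities
$$\tilde D=\tilde d\sum_bf(b)\varphi(b),\qquad \tilde U=\tilde u\sum_bf(b)\psi(b).$$
Let $D$ and $U$ be the corresponding probabilities in $X$. By (7), the convexity of $H$, Lemma 7 and (1),
$$D=d\sum_bg(b)\,(g(L_b)-g(L))_+\le d\sum_bg(b)\,h(f(L_b))\varphi(b)+3\omega\le h(f(L))\,\tilde D+3\omega.$$
Since $\psi$ is non-decreasing, (6) gives $\sum_bg(b)\psi(b)\ge\alpha\rho^{-2}\sum_bf(b)\psi(b)$. Hence, by (7), Lemma 5 and (1),
$$U=u\sum_bg(b)\,(g(L)-g(L_b))_+\ge u\rho^{-2}h(f(L))\sum_bg(b)\psi(b)-3\omega\ge h(f(L))\,\tilde U-3\omega.$$
Using convexity once more, the drift of $Z$ is at most
$$\frac{D-U-h(f(L))(\tilde D-\tilde U)}{n}\le\frac{6\omega}{n}.$$

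Now let $t'<t$ be the last time with $Z_{t'}\le c_{t'}-3\omega$. It exists because $Z_0\le0$. The drift bound applies at all times strictly between $t'$ and $t$, so on $\mathcal E$
$$Z_t\le c_{t'}-3\omega+O(1/n)+6\omega\frac{t-t'}n+\omega\Big(1+\frac{t-t'}n\Big)<c_t .\qquad∎$$

**Lemma 9.** *Assume $\mathcal E$. If time $t<t_{\max}$ is good, then (5) holds at time $t+1$.*

*Proof.* Let $f_{t+1}(L)\le r$. If $f_t(L)\ge r/2$, then (4) gives $g_t(L)\le f_t(L)/\rho+c_t\le f_t(L)-2/n$, and the claim follows. So assume $g_t(L)\le f_t(L)<r/2$.

Whichever choice the coupling makes, $X$ has at most as many non-initiators in $L$ as $\tilde X$. Indeed, an outer rank is the same in both runs, and inner ranks lie outside $L$. It therefore suffices to verify the hypothesis of (C).

*Outer rank $i$.* Let $a$ and $\tilde a$ be the states of rank $i$ in $X$ and $\tilde X$. We have $g({\downarrow}a)\ge i/n$. For a low rank, (5) then gives $f({\downarrow}a)\ge i/n$. For a high rank, the mirror image of (5) gives the same. Hence $\tilde a\le a$.

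The lower set $M=\{b:\delta(\tilde a,b)\in L\}$ thus contains every $b$ with $\delta(a,b)\in L$. We use (6) and (1) in two cases.

- If $a\notin L$, the new state in $X$ lies in $L$ with probability at most $d\,g(M)\le\tilde d f(M)$. In $\tilde X$ the probability is at least $\tilde df(M)$.
- If $a\in L$, then $\tilde a\in L$. The initiator of $X$ leaves $L$ with probability at least $u(1-g(M))\ge\tilde u(1-f(M))$, and the latter is the probability in $\tilde X$.

*Inner ranks.* Let $r'=\lfloor rn\rfloor/n$ and $I(z)=(\min\{z,1-r'\}-r')_+$. We must show that
$$d\sum_bg(b)\,I(g(L_b))\le\tilde d\sum_bf(b)\,I(f(L_b)). \tag{8}$$
We claim that $I(\rho H(z))\le\rho h(z)I(z)$ for all $z\in[0,1]$. For $z\le1-r'$ this follows from $\rho H(r')=r'$ and the convexity of $H$. For $z>1-r'$ it holds because $I(z)$ is maximal and $\rho h(z)\ge1$.

By (6) and Lemma 7 with $\varphi(b)=I(f(L_b))$, the left side of (8) is at most $d\rho^4\beta\,h(f(L))\sum_bf(b)\varphi(b)$. Since $h(f(L))=1/\rho$, inequality (8) follows from (1). ∎

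*Proof of Theorem 1.* By Lemmas 8 and 9, their mirror images and induction, all times up to $t_{\max}$ are good on $\mathcal E$.

Apply (5) to the lower set of states whose output is not 1. It shows that whenever all agents of $\tilde X$ output 1, so do all agents of $X$. By the mirror image, whenever all agents of $X$ output 2, so do all agents of $\tilde X$. Consequently, if Opinion 1 wins in $\tilde X$ by time $2t/q$, it also wins in $X$ by that time.

Finally, the executed interactions of $\tilde X$ form a run without stubbornness. Since $\kappa>q$, at least $t$ of the first $2t/q$ interactions are executed with probability $1-e^{-\Omega(n)}$. ∎

## 4 Cases in which the majority wins

In this section we prove Theorem 3. We first describe the algorithm on an ideal register machine. Then we implement the machine and show how to start it.

### 4.1 Double weighing

A *register* $R$ is a single state, and $|R|$ is the number of agents in it. We use a constant number of registers. The machine has four instructions:

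- move all agents of one register to another;
- branch on whether a register is empty;
- wait;
- halt with a given output.

Five registers are special: the *pans* $P_1,P_2$, the *sampler* $S$, and the *outcomes* $O_1,O_2$. We set $\delta(S,P_i)=O_i$. Suppose that a register is moved to $S$ while the pans do not change. Then each of its agents independently ends in $O_1$ with probability
$$\frac{\theta|P_1|}{\theta|P_1|+|P_2|},\qquad\text{where }\ \theta=\frac{1-\pi(S,P_1)}{1-\pi(S,P_2)}\in[q,1/q], \tag{9}$$
and in $O_2$ otherwise. This is the only source of randomness in the ideal machine. The value $\theta$ is unknown, but it is the same in every use.

To *toss* a register $R$ with a pair of registers $U=(U_1,U_2)$, move $U_1$ to $P_1$, $U_2$ to $P_2$, and then $R$ to $S$. Afterwards move the outcomes to designated registers and return the pans to $U_1$ and $U_2$.

Two operations are built from this. Both toss $R$ with $U$ and then toss each of the two resulting registers again. Agents with outcomes $(1,2)$ go to a register $V_1$, agents with outcomes $(2,1)$ go to $V_2$, and the others return to $R$.

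- $\mathrm{Fair}(R;U;V)$ uses $(U_1,U_2)$ for the second toss.
- $\mathrm{Square}(R;U;V)$ uses $(U_2,U_1)$ for the second toss.

**Lemma 10.** *The agents of $R$ are treated independently, and each ends in $V_i$ with probability*
$$\frac{\theta|U_1||U_2|}{(\theta|U_1|+|U_2|)^2}\ \text{ in Fair},\qquad\frac{\theta|U_i|^2}{(\theta|U_1|+|U_2|)(\theta|U_2|+|U_1|)}\ \text{ in Square}.$$

*Proof.* Multiply the probabilities (9) of the two tosses. ∎

The odds of $V_1$ against $V_2$ are thus $1:1$ in Fair and $|U_1|^2:|U_2|^2$ in Square, whatever $\theta$ is. To *halve* $R$ with $U$, repeat Fair until $R$ is empty. This assigns independent fair bits to the agents of $R$. If $|U_1|,|U_2|=\Omega(n)$, it takes $O(\log n)$ repetitions w.h.p.

The machine is driven by *clock agents*, which have inputs of their own. In order to count them too, we use two programs with different clock agents. Assume for now that the agents with input 1 are divided into Clock I and two registers $U_1,U_2$, and that all agents with input 2 are in a register $B$.

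**Program I** (run by Clock I)

1. Halve $B$ with $U$ into $D_2$ and $B'$.
2. By four more halvings, divide $B'$ into $C,\ U_1',\ U_2',\ W,\ W'$.
3. Turn the agents of $C$ into Clock II.

**Program II** (run by Clock II)

4. Move Clock I, $U_1$ and $U_2$ to a register $A$.
5. Halve $A$ with $U'$ into $D_1$ and $A'$.
6. Run $\mathrm{Square}(W;D;V)$.
7. If $V_2$ is empty, halt with output 1. If $V_1$ is empty, halt with output 2.
8. Run $\mathrm{Square}(W';V;V')$, and move $V_1,V_2$ back to $W$.
9. Run $\mathrm{Square}(W;V';V)$, and move $V_1',V_2'$ back to $W'$. Go to Step 7.

**Lemma 11.** *Suppose that Clock I, $U_1$, $U_2$ and $B$ each start with at least $\gamma_0n$ agents. There are constants $\gamma,\xi>0$, depending only on $\gamma_0$ and $p$, such that the following holds w.h.p. if $|x_1-x_2|\ge\xi\sqrt{n\ln n}$. The ideal machine halts with the majority opinion after $O(\log n)$ instructions. Both clocks have at least $\gamma n$ agents, and the pans together hold at least $\gamma n$ agents in every toss.*

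*Proof.* By Chernoff bounds, all registers produced by halving have linear size. After Step 4, the register $A$ consists of exactly the agents with input 1. Hence $|D_i|$ has distribution $\mathrm{Bin}(x_i,1/2)$ for $i=1,2$.

The formula for Square is symmetric in the two indices, so we may assume $x_1>x_2$. Let $\varepsilon_n=\sqrt{\ln n/n}$. By Hoeffding's inequality, w.h.p. $|D_2|/|D_1|\le1-(\xi/2-2)\varepsilon_n$.

Consider a call of Square whose pair has ratio $\sigma\le1$ (second register over first). The call tosses all $N=\Omega(n)$ agents originally assigned to $W$, or all those assigned to $W'$. By Lemma 10, the new registers have expected sizes $N\eta$ and $N\eta\sigma^2$, where
$$\eta=\frac{\theta}{(\theta+\sigma)(\theta\sigma+1)}\ge\frac q4 .$$
With probability $1-O(n^{-2})$, both sizes are within $\sqrt{n\ln n}$ of their expectations. Then the first register has linear size, and the new ratio satisfies
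$$\sigma'\le\sigma^2+C_0\varepsilon_n$$
for a constant $C_0=C_0(\gamma_0,p)$.

Choose $\xi=8C_0+4$. While $1/2\le\sigma\le1-4C_0\varepsilon_n$, we have $1-\sigma'\ge\frac54(1-\sigma)$. Once $\sigma\le1/2$, we have $\sigma'\le\sigma/2+C_0\varepsilon_n$. After $O(\log n)$ calls, therefore, $\sigma\le3C_0\varepsilon_n$, and this bound persists.

From then on the second register has expected size at most $n\sigma^2=O(\log n)$, so w.h.p. $\sigma=O(\log n/n)$ after each call. Each further call leaves the second register empty with probability $1-O(\log^2n/n)$. Thus w.h.p. $\sigma=0$ after three more calls. The ratio then stays 0, and Step 7 halts with output 1. ∎

### 4.2 Implementing the machine

Both programs have constant length. We begin each with a wait line and insert a wait line on every edge of its control flow.

A clock agent stores a line, a flag, and a timer in $\{0,\dots,K\lceil\ln n\rceil\}$, where $K$ is a constant. There are two *halted* states with outputs 1 and 2. All other states have output $\bot$. An executed interaction follows the first applicable rule below, and does nothing if none applies.

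1. A halted agent keeps its state. Any other agent that observes a halted agent copies its state.
2. An agent in $R$ that observes a clock agent on a line "move $R$ to $R'$" goes to $R'$. An agent in $S$ that observes $P_i$ goes to $O_i$.
3. A clock agent that observes a clock agent on a successor of its own line enters that line.
4. A clock agent increments its timer. If its line tests $R$, it sets its flag on observing an agent in $R$ or a flagged agent on the same line. When the timer is full, the agent enters the next line, which for a test is determined by the flag.

Entering a line resets the timer and the flag. Entering a halt line means taking the corresponding halted state. Step 3 is a move from $C$ to the initial clock state of Program II. Its line has no successor, and Clock I stays there. In Step 4, all clock states of Program I count as the source register.

Let $\tau=C_1n\ln n$. If $C_1=C_1(\gamma,p)$ is large enough, each of the following takes at most $\tau$ steps with probability $1-n^{-3}$, for any fixed set $G$ of at least $\gamma n$ agents (see Appendix A):

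- an epidemic within $G$ reaches all of $G$;
- every agent executes an interaction with a responder in $G$;
- some agent of $G$ executes an interaction with a given responder.

Let $K$ be a sufficiently large multiple of $C_1$. Then, with probability $1-n^{-3}$, no agent initiates $K\ln n$ interactions in a given interval of $3\tau$ steps.

**Lemma 12.** *Suppose that the clock of a program has at least $\gamma n$ agents, which reach its first line within $2\tau$ steps of each other. As long as the pans hold at least $\gamma n$ agents in every toss, each line is carried out as on the ideal machine and takes $O(n\log n)$ steps, except with probability $O(n^{-3})$ per line.*

*Proof.* We use induction over the lines carried out. The first line is a wait line, and no timer fills before all clock agents have arrived.

Suppose that the first agent enters a later line at time $t_0$. No timer on this line fills before $t_0+3\tau$. No line is a successor of its own successor, so Rule 3 acts as an epidemic and brings all clock agents to the new line by time $t_0+\tau$.

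Agents still on the previous line do no harm. Either that line is a wait line, or the new line is a wait line and the previous instruction is complete. In the second case the source register of a move is empty, and all flags of a test agree.

A move is complete by time $t_0+2\tau$. If its target is $S$, then $S$ is empty by time $t_0+3\tau$. The pans are constant meanwhile, so each successive departure from $S$ follows (9), independently of the past. In a test of an empty register, no flag is set. In a test of a nonempty register, some flag is set by time $t_0+2\tau$, and all flags are set by time $t_0+3\tau$. A halt spreads to all agents within $\tau$ steps.

Finally, every interaction is executed with probability at least $q$, so some timer fills within $O(n\log n)$ steps. ∎

### 4.3 Starting the machine

Each agent begins with a *prelude* of $K_0\lceil\ln n\rceil$ executed interactions, during which Rule 1 also applies. It stores its input, the first two inputs it observes, and whether it has ever observed the opposite input. Here the states of Clock I, $U_1$ and $U_2$ count as input 1, and $B$ counts as input 2. Other non-halted machine states are assigned arbitrarily. At the end of its prelude the agent acts as follows.

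- If it never observed the opposite input, it halts with its own input.
- Otherwise, if its input is 2, it goes to $B$.
- Otherwise, it joins Clock I if its first observation was 1, and it goes to $U_j$ if its first two observations were $(2,j)$.

W.h.p. all preludes end within $\tau_0=O(K_0n\ln n)$ steps. We take $C_1$ so large that $\tau\ge\tau_0$. Then w.h.p. no clock agent leaves the first line before time $3\tau$, and until then every non-halted state shows the agent's true input.

**Lemma 13.** *There are constants $K_0$ and $\gamma_0>0$, depending only on $p$, such that for $x_1\ne x_2$ w.h.p. one of the following holds. Either all agents have halted with the majority opinion by time $2\tau$, or no agent halts in the prelude and each of Clock I, $U_1$, $U_2$, $B$ receives at least $\gamma_0n$ agents.*

*Proof.* In each executed interaction of a given agent, the responder has the minority input with conditional probability at most $1/(1+q)$. Choose $K_0$ with $(1+q)^{-K_0\ln n}\le n^{-3}$. Then w.h.p. no agent halts with the minority opinion in the prelude. If some agent halts with the majority opinion, all agents copy it by time $2\tau$.

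Choose a constant $\varepsilon_0>0$ with $(1-\varepsilon_0/n)^{\tau_0}\ge n^{-1/2}$, and suppose that the minority has fewer than $\varepsilon_0n$ agents. Each majority agent then avoids observing the minority in the first $\tau_0$ steps with probability at least $n^{-1/2}$. These events are negatively associated, so one of them occurs with probability at least $1-e^{-\sqrt n/2}$. The corresponding agent halts.

It remains to consider $x_1,x_2\ge\varepsilon_0n$. In each executed interaction, either input is observed with conditional probability at least $q\varepsilon_0$. Apply a Chernoff bound to the first observations of the agents with input 1, and then to the second observations of those whose first was 2. If nobody halts, w.h.p. all three groups have at least $\gamma_0n$ agents for $\gamma_0=q^2\varepsilon_0^3/4$, and so does $B$. ∎

*Proof of Theorem 3.* Choose the constants in the order $K_0,\gamma_0,(\gamma,\xi),C_1,K$. The protocol has $O(\log n)$ states. In the first case of Lemma 13 we are done.

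In the second case, Lemma 12 applies to Program I. It then applies to Program II, since Step 3 is complete within $2\tau$ steps and $C$ stays empty afterwards. By Lemmas 11 and 12 and a union bound, the population w.h.p. follows the ideal machine through $O(\log n)$ lines of $O(n\log n)$ steps each. At the end all agents halt with the majority opinion. ∎

## 5 Proof of Theorem 4

We may assume $s,t\le n^2$, since otherwise the bound holds. Let $\varepsilon=4\Delta/n$. Under $\Pr_+$, $\Pr_-$ and $\Pr_0$, the inputs are independent and equal 1 with probability $1/2+\varepsilon$, $1/2-\varepsilon$ and $1/2$, respectively. By Chebyshev's inequality, $\Pr_\pm[\pm(x_1-x_2)\ge\Delta]\ge48/49$. Let $k=\lceil C\ln n\rceil$ for a large constant $C=C(p)$.

**An auxiliary process.** We maintain a public *transcript* and a growing set of *exposed* agents. Initially and after each step, go through the states $b$ in order. While fewer than $k$ exposed agents are in $b$, ask the unexposed agents one by one whether they are in $b$, and expose those that answer yes. Afterwards each state either contains at least $k$ exposed agents or contains no unexposed agent.

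Let $N(b)$ be the number of agents in $b$, and let $m(b)=\mathbb E_0[N(b)\mid\text{transcript}]$. In the next step, a uniform initiator uses fresh private randomness to observe $b$ with probability $(1-p/2)\,m(b)/n$, and it applies $\delta$. With the remaining probability it does nothing. The transcript records the initiators, all answers, and the states of exposed agents. It determines the set of occupied states, and hence the winner.

Given the initiators, fixing the transcript imposes a separate condition on each agent's input and private randomness. So the agents are conditionally independent. For one agent, the three prior distributions have density ratios $1\pm O(\varepsilon)$. The conditional probabilities of any event about one agent therefore agree up to factors $1\pm O(\varepsilon)$.

**Stubbornness can realize this process.** If $b$ contains fewer than $k$ exposed agents, then $N(b)=m(b)$. Otherwise $m(b)\ge k$, and under $\Pr_\pm$ the count $N(b)$ is conditionally a sum of independent indicators with mean $(1\pm O(\varepsilon))m(b)$. For small $c$ and large $C$, a Chernoff bound gives
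$$|N(b)-m(b)|\le\tfrac p2\,m(b)$$
except with probability $n^{-5}$. By a union bound, this holds w.h.p. for all states and steps.

As long as it holds, the adaptive profile defined for occupied states $b$ by
$$1-\pi(a,b)=(1-p/2)\,m(b)/N(b)$$
has level $p$ and produces exactly the auxiliary process. Hence the transcript distinguishes $\Pr_+$ from $\Pr_-$ with success probability at least $\frac9{10}\cdot\frac{48}{49}-o(1)$. By Pinsker's inequality, the Kullback–Leibler divergence between the two transcript distributions is $\Omega(1)$.

**Bounding the information.** By the chain rule, only the answers contribute to this divergence. Suppose that a question is answered yes with conditional probabilities $y_+$ and $y_-$. Then $|y_+-y_-|=O(\varepsilon)\min\{y_-,1-y_-\}$. A question whose answer is not already determined thus contributes at most
$$\frac{(y_+-y_-)^2}{y_-(1-y_-)}=O(\varepsilon^2)\,y_+ .$$
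The divergence is therefore $O(\varepsilon^2)$ times the expected number of exposed agents.

Let $e(b)$ be the number of exposed agents in $b$, and consider $\sum_b\min\{e(b),k\}\le sk$. Each exposure increases this sum by one. A step decreases it by at most one, and only if the initiator is an exposed agent in a state with $e(b)\le k$. This has probability at most $sk/n$. So at most $sk(1+t/n)$ agents are exposed in expectation.

We conclude that $\varepsilon^2sk(1+t/n)=\Omega(1)$. Since $t\ge n$, this is the claimed bound. ∎

## 6 Conclusion

The threshold $1-x_1/x_2$ found in [6] for the USD is the best resistance to the profile $\pi_p$ that monotone protocols can offer, within the bounds of Corollary 2. It is not a limit of one-way communication. Double weighing cancels every fixed profile of constant level $p<1$, at the cost of a logarithmic factor in time and $O(\log n)$ states. Under adaptive stubbornness, no protocol of comparable cost achieves this.

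**Open questions.** Can Theorem 3 be achieved with a constant number of states, or with $O(n\log n)$ interactions? Our proof of Theorem 1 uses that the inputs are the extreme states and that the running time is bounded. We do not know whether either assumption is needed. It is also open whether the dependence on $s$ in Theorem 4 can be made polylogarithmic.

## A Auxiliary Results

Besides the Chernoff and Hoeffding bounds, we use the following facts.

**Azuma–Hoeffding.** A martingale with increments bounded by $a$ changes by more than $\lambda$ over $m$ steps with probability at most $2\exp(-\lambda^2/(2ma^2))$.

**Pinsker.** Two distributions at total variation distance $v$ have Kullback–Leibler divergence at least $2v^2$.

**Empty bins [10].** If balls are thrown independently, the indicators of the empty bins are negatively associated. In particular, the probability that no bin of a given set is empty is at most the product of the individual probabilities.

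**Sums of geometric variables [12].** Let $T$ be a sum of independent geometric variables with success probabilities at least $p_*$. For $\lambda\ge1$,
$$\Pr[T\ge\lambda\,\mathbb ET]\le\exp\big(-p_*\,\mathbb ET\,(\lambda-1-\ln\lambda)\big).$$

Consider an epidemic among $N\ge\gamma n$ agents under a profile of level $p$. Its duration is dominated by such a sum, with success probabilities $qj(N-j)/n^2$ for $1\le j<N$. Here $\mathbb ET=\Theta(n\log n)$ and $p_*=\Omega(1/n)$, so the epidemic takes $O(n\log n)$ steps with probability $1-n^{-3}$. The other two waiting times in Section 4.2 concern at most $n$ events, each of which has probability at least $q\gamma/n$ per step.

## B Further Results

We show that the threshold in Corollary 2 is tight. The *ladder* of height $\Lambda$ has states $-\Lambda,\dots,\Lambda$, with Opinion 1 starting at $\Lambda$ and Opinion 2 at $-\Lambda$. An initiator in state $a$ that observes $b$ moves to $a+\operatorname{sgn}b$, clipped to $[-\Lambda,\Lambda]$. Positive states output 1, negative states output 2, and state 0 outputs $\bot$.

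The ladder is monotone, and for $\Lambda=1$ it is the USD. It is a variant of the confidence-level protocols of [2].

**Proposition 14.** *Let $p<1$ and $\varepsilon>0$ be constants, and let $C\ln n\le\Lambda\le n$ for a sufficiently large $C=C(p,\varepsilon)$. If $p\le p_s-\varepsilon$, then in the ladder Opinion 2 wins w.h.p. within $O(n\Lambda)$ steps, under every fixed or adaptive profile of level $p$. The same holds with the opinions exchanged.*

*Proof.* Let $T$ be the first time at which an agent with input 2 reaches state 0. Before $T$, at most $x_1$ agents are positive and at least $x_2$ are negative. A given agent therefore moves up with probability at most $x_1/n^2$. Unless it is at $-\Lambda$, it moves down with probability at least $qx_2/n^2$. Moreover, $qx_2-x_1\ge\varepsilon n/2$.

Let $a_t$ be the state of this agent, and let $\Phi_t=e^{\lambda(a_t+\Lambda)}$. For suitably small constants $\lambda,\eta>0$, the conditional expectation of $\Phi_{t+1}$ is at most $(1-\eta/n)\Phi_t+e^\lambda/n$ whenever $t<T$. Hence
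$$\mathbb E[\Phi_t\mathbf 1_{t\le T}]\le e^{-\eta t/n}\Phi_0+e^\lambda/\eta .$$
For an agent with input 2 the right side is $O(1)$ at all times. For every agent it is $O(1)$ at time $t_1=\lceil2\lambda\Lambda n/\eta\rceil$.

A non-negative state has $\Phi\ge e^{\lambda\Lambda}$. By Markov's inequality and a union bound, except with probability $O(nt_1e^{-\lambda\Lambda})$ we have $T>t_1$ and all agents are negative at time $t_1$. Opinion 1 cannot win before $T$, so Opinion 2 wins. ∎

With $\Lambda=\lceil\ln^2n\rceil$, a single protocol satisfies the hypothesis of Corollary 2 and lets the majority win for every constant $p\le p_s-\Omega(1)$.
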